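# A sharp computational threshold for nonlinear physics-informed learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the physical prior is a linear partial differential equation (PDE), physics-informed regression is a kernel method. When it is nonlinear, the natural estimators minimize nonconvex risks, and it is unclear whether an efficient algorithm can collect the statistical gain. We show that the answer depends on the modeling error. Consider targets of Sobolev smoothness $s>2m+d/2$ in dimension $d\ge2$, nonlinearities of order $m$, and a modeling error $n^{-\beta}$. Let $\beta^\star=2(s-m)/(2s+d)$. If $\beta<\beta^\star$, then for every smooth PDE system, of any type, a kernel method linearized once attains the local minimax risk up to a constant, in polynomial time. If $\beta>\beta^\star$, there is a fixed polynomial system with integer coefficients that improves the minimax exponent, but for which no polynomial-time estimator beats the physics-free rate, unless one-way functions do not exist. With exact physics, the inaccessible gain can be almost a full dimension.

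## 1. Introduction

**Physics-informed machine learning.** The thesis of Doumèche (2025) raises two questions about physics-informed machine learning (PIML): how much does a PDE prior help, and how can it be exploited efficiently? For linear PDEs, it treats both with one tool, a kernel whose spectrum controls the risk and whose estimator has a closed form. It leaves the extension to nonlinear systems, in particular polynomial ones, as an open problem. For such systems the two questions may have conflicting answers, since a gain may exist that no efficient algorithm can obtain. This article determines the modeling errors at which this can happen.

**Hybrid modeling.** Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain of volume $1$. We observe $n$ independent copies of
$$Y=f^\star(X)+\varepsilon\in\mathbb R^q,$$
where $X$ is uniform on $\Omega$ and $\varepsilon\sim\mathcal N(0,\sigma^2I_q)$ is independent of $X$. Write $\|\cdot\|$ for the $L^2(\Omega)$ norm. Given a differential operator $\mathscr F$, the class of targets with modeling error $\delta$ and its minimax risk are
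$$\mathcal C(R,\delta)=\{f:\|f\|_{H^s}\le R,\ \|\mathscr F(f)\|\le\delta\},\qquad \mathfrak R_n(R,\delta)=\inf_{\hat f}\sup_{f^\star\in\mathcal C(R,\delta)}\mathbb E\|\hat f-f^\star\|^2 .$$
Without physics, the minimax rate is $n^{-2s/(2s+d)}$. If the nonlinear terms of $\mathscr F$ have order at most $m$, we set
$$\beta^\star=\frac{2(s-m)}{2s+d},\qquad \delta_n=\Big(\frac{\log n}{n}\Big)^{\beta^\star}.$$

**Contributions.**

1. For every smooth system and every $\delta\ge\delta_n$, the local minimax risk is determined, up to constants, by the spectrum of the kernel of the linearized PDE. A polynomial-time estimator attains it (Theorem 3.3). No ellipticity, well-posedness or boundary condition is assumed.
2. For every $\beta>\beta^\star$, some polynomial system improves the minimax exponent at $\delta=n^{-\beta}$, while efficient estimators gain at most a constant, even on exact solutions (Theorem 4.1). This statement assumes that one-way functions exist. Hence $\beta^\star$ is sharp (Corollary 4.3).
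3. Under the same assumption, with exact physics, the statistical dimension can be $d-1+\epsilon$ while the computational one stays equal to $d$ (Theorem 4.2).

All proofs are in the appendices.

## 2. Related works

**Convergence rates.** Doumèche et al. (2024) bound the risk for linear PDEs by an effective dimension; see also Brogat-Motte et al. (2026). The closest work is Doumèche (2026), which finds the minimax rates, up to logarithms, for classes of elliptic and hyperbolic equations with constant coefficients. For nonlinear equations it gives a lower bound only: a prior of order $r$ cannot help when $\delta\gtrsim n^{-(s-r)/(2s+d)}$. When $r=m$, our computational threshold is the square of this statistical one. Gogolashvili (2026) proves a spectral lower bound for linear laws, and matches it when the kernel and the operator share an eigenbasis. For a linear PDE, our formula for the risk is the classical one for ellipsoids (Donoho et al., 1990). What is new is its validity for nonlinear classes, and its exact range.

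**Algorithms for nonlinear PDEs.** Doumèche (2025, Chapter 2) proves risk-consistency of ridge-regularized neural networks for polynomial systems, given a minimizing sequence. Chen et al. (2021) and Batlle et al. (2023) solve nonlinear PDEs by kernel Gauss–Newton iterations. Nickl and Wang (2024) and Wang (2026) obtain polynomial-time guarantees for particular inverse problems. Our estimator combines Le Cam's one-step principle with the multiscale pilot of Nemirovski (2000).

**Computational lower bounds.** Deriving hardness of learning from pseudorandom functions goes back to Valiant (1984) and Goldreich et al. (1986). Decatur et al. (1999) and Servedio (2000) separate statistical and computational sample sizes for Boolean classes. Computation has been encoded in tilings (Berger, 1966) and in polynomial differential equations (Bournez et al., 2017). Our setting adds three requirements. The functions lie in a fixed Sobolev ball. Every component is observed, including those that carry the secret key. Finally, all approximate solutions must be statistically simple, down to the critical modeling error.

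## 3. Nonlinear PIML as a kernel method

**Notation.** We write $D^jf$ for the tensor of derivatives of order $j$, $D^{\le m}f=(f,\dots,D^mf)$, and $|f|_*=\|D^{\le m}f\|_{L^4(\Omega)}$. Constants $c,C>0$ may depend on $\Omega,\mathscr F,s,R,\sigma$, but not on $n$, $\delta$ or the target. Throughout, $n$ is large enough.

**Assumption 3.1 (Nonlinear operator).** The integers $m\ge1$ and $s$ satisfy $s>2m+d/2$, and
$$\mathscr F(f)(x)=\mathscr Df(x)+F(x,D^{\le m}f(x))\in\mathbb R^M,$$
where $F$ is $C^2$ and $\mathscr D$ is linear, of order less than $s$, with bounded coefficients.

Thus $1/2<\beta^\star<1$, so $\delta_n$ is smaller than the parametric precision $n^{-1/2}$. The Navier–Stokes equations in three space dimensions correspond to $d=4$, $m=1$ and $s\ge5$.

**The linearized kernel.** Let $\mathscr L_g$ be the linearization of $\mathscr F$ at $g$, and let
$$\|v\|_{g,\delta}^2=\|v\|_{H^s}^2+\delta^{-2}\|\mathscr L_gv\|^2 .$$
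This is the norm of the physics-informed kernel of $\mathscr L_g$. Its integral operator has eigenvalues
$$a_j(g,\delta)=\max_{\dim V=j}\ \min_{v\in V\setminus\{0\}}\frac{\|v\|^2}{\|v\|_{g,\delta}^2}.$$
We define the local rate by
$$\rho_n(g,\delta)=\max_{j\ge1}\,\min\big(a_j(g,\delta),\,j/n\big).$$

**The estimator.** Let $V_n$ be the space of $\mathbb R^q$-valued trigonometric polynomials of degree at most $n$ on a torus containing $\bar\Omega$, with its Sobolev norm $\|\cdot\|_{\rm per}\ge\|\cdot\|_{H^s}$. By extension and truncation, each $f$ with $\|f\|_{H^s}\le R$ has an approximation $f_n\in V_n$ such that
$$\|f_n\|_{\rm per}\le C_{s,\Omega}R,\qquad \|f_n-f\|_{H^{s-1}}\le C/n.\tag{1}$$

**Definition 3.2 (One-step kernel estimator).** Split the sample into halves $I_1$ and $I_2$.

1. *Pilot.* Let $\tilde f$ minimize, over $g\in V_n$ with $\|g\|_{\rm per}\le C_{s,\Omega}R$,
$$\max_Q\ |Q|^{-1/2}\Big|\sum_{i\in I_1,\,X_i\in Q}(Y_i-g(X_i))\Big|,$$
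where $Q$ ranges over the dyadic cubes in $\Omega$ of volume at least $\log^2(n)/n$.
2. *Linearization.* Let $g_0$ minimize $\|g\|_{\rm per}^2+\delta^{-2}\|\mathscr F(\tilde f)+\mathscr L_{\tilde f}(g-\tilde f)\|^2$ over $V_n$. Diagonalize $\|v\|^2$ with respect to $N(v)^2=\|v\|_{\rm per}^2+\delta^{-2}\|\mathscr L_{\tilde f}v\|^2$ on $V_n$. This gives nonincreasing eigenvalues $\tilde a_j$ and $L^2(\Omega)$-orthonormal eigenfunctions $\varphi_j$. Let $J=\#\{j:\tilde a_j\ge j/n\}$.
3. *Projection.* Let $\hat\theta_j$ be the mean of $\langle Y_i-g_0(X_i),\varphi_j(X_i)\rangle$ over $I_2$. Let $\hat f_n$ be $g_0+\sum_{j\le J}\hat\theta_j\varphi_j$, clipped at the uniform bound implied by $\|f^\star\|_{H^s}\le R$.

This requires one second-order cone program, one linear system and one eigenproblem, all of size $O(n^d)$. The proof tolerates numerical errors $n^{-C}$ with $C$ large. The running time is therefore polynomial whenever the integrals can be computed to that accuracy in polynomial time. This is the case on the unit cube for polynomial systems with rational coefficients.

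**Theorem 3.3 (Local minimax optimality).** Suppose that Assumption 3.1 holds. Let $\delta\ge\delta_n$ and $f^\star\in\mathcal C(R,\delta)$.

(i) One has $\mathbb E\|\hat f_n-f^\star\|^2\le C\rho_n(f^\star,\delta)$.

(ii) Let $\mathcal U=\{f\in\mathcal C(2R,2\delta):|f-f^\star|_*^2\le\delta_n\}$. Then
$$c\,\rho_n(f^\star,\delta)\le\inf_{\hat f}\sup_{f\in\mathcal U}\mathbb E_f\|\hat f-f\|^2\le C\rho_n(f^\star,\delta).$$

In particular, the risk of $\hat f_n$ over $\mathcal C(R,\delta)$ is at most $C\,\mathfrak R_n(2R,2\delta)$.

The bound is local. At each target, $\hat f_n$ competes with estimators that have unlimited computing power and are told a shrinking neighborhood of the truth. The modeling error need not be known.

**Corollary 3.4 (Adaptation).** Compute $\hat f_n$ for each $\delta=2^k\delta_n\le n$, $k\ge0$, and select by least squares on a held-out third of the sample. If $\|f^\star\|_{H^s}\le R$, the resulting risk is at most
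$$C\rho_n\big(f^\star,\max(\delta_n,\|\mathscr F(f^\star)\|)\big)+C\,\frac{\log\log n}{n}.$$

Call $\mathscr F$ *stable* if, for each $R$, there are $R'$ and $K$ such that every $f$ with $\|f\|_{H^s}\le2R$ lies within $L^2$ distance $K\|\mathscr F(f)\|$ of $\mathcal C(R',0)$. For such equations, the restriction $\delta\ge\delta_n$ disappears.

**Corollary 3.5 (Exact physics).** If $\mathscr F$ is stable, the estimator run with $\delta=\delta_n$ has risk at most $C\,\mathfrak R_n(R',0)+o(1/n)$ over $\mathcal C(R,\delta_n)$.

**Example 3.6 (Sine-Gordon equation).** Let $\mathscr F(f)=\partial_1\partial_2f-\sin f$ on $(0,1)^2$, with $s\ge4$. Then $\mathscr L_f=\partial_1\partial_2T_f$, where
$$T_fv=v-\int_0^{x_1}\!\!\int_0^{x_2}v\cos f .$$
The double integral is a Volterra operator and gains one derivative. Hence $T_f$ is an automorphism of both $L^2$ and $H^s$, uniformly over Sobolev balls, and the $a_j(f,\delta)$ are comparable to the eigenvalues for the linear wave equation.

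The equation is also stable. Choose a horizontal and a vertical line on which $f$ has $H^s$ norm $O(R)$, and solve the Goursat problem with these data. Bootstrapping bounds the solution in $H^s$, and Grönwall's inequality bounds its distance to $f$ by $C\|\mathscr F(f)\|$.

The rate for the linear wave equation (Doumèche, 2026, Theorem 4.3) therefore transfers. For $R$ large and all $\delta\ge0$, up to logarithms,
$$\mathfrak R_n(R,\delta)\asymp n^{-2s/(2s+1)}+\min\{n^{-s/(s+1)},(\delta/n)^{2/3}\},$$
and this rate is attained in polynomial time.

## 4. The computational threshold

The quantity $\delta_n$ is the size of the Taylor remainder after one linearization. One could hope to go below it by iterating, or by training a neural network. In general, this is impossible.

In this section, $\Omega=(0,1)^d$, $d\ge2$, $m\ge1$ and $s>2m+d/2$. A *polynomial system* is an operator $\mathscr F(f)=P(D^{\le m}f)$, where $P$ is a polynomial map with integer coefficients. The numbers of unknowns and equations are arbitrary, and $P$ depends neither on $x$ nor on $n$.

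A *polynomial-time estimator* is a randomized algorithm that reads the sample and a query point $x$ to $\mathrm{poly}(n)$ digits, and returns $\hat f(x)$ in time $\mathrm{poly}(n)$. One-way functions are understood to be secure against polynomial-size circuits.

**Theorem 4.1 (Statistical–computational gap).** For every $\beta>\beta^\star$, there exist a polynomial system and $\gamma,c,R_0>0$ such that the following hold.

(i) For every $R$, one has $\mathfrak R_n(R,n^{-\beta})=O(n^{-2s/(2s+d)-\gamma})$.

(ii) If one-way functions exist, every polynomial-time estimator satisfies, for all large $n$,
$$\sup_{f^\star\in\mathcal C(R_0,0)}\mathbb E\|\hat f-f^\star\|^2\ge c\,n^{-2s/(2s+d)}.$$

**Theorem 4.2 (Loss of a dimension).** For every $\epsilon>0$, there is a polynomial system that satisfies Theorem 4.1(ii) and, for every $R$,
$$\mathfrak R_n(R,0)=O\big(n^{-2s/(2s+d-1+\epsilon)}\big).$$

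Call $\beta$ *tractable* if, for every polynomial system and every $R$, some polynomial-time estimator has risk at most $n^{o(1)}\mathfrak R_n(2R,2n^{-\beta})$ over $\mathcal C(R,n^{-\beta})$. Theorem 3.3, together with Theorem 4.1 applied to an exponent in $(\beta^\star,\beta)$, gives the main conclusion.

**Corollary 4.3 (Sharp threshold).** Every $\beta<\beta^\star$ is tractable. If one-way functions exist, no $\beta>\beta^\star$ is tractable.

**Remark 4.4 (The factor 2).** Some slack in $\delta$ is needed in Theorem 3.3. Appending the equation $1=0$ to a system turns its class $\mathcal C(R,0)$ into a class with modeling error $1$, and Theorem 4.1 then applies to that class.

**Idea of the construction.** Quadratic equations force the top derivatives of a solution to encode the space-time diagram of a cellular automaton. Such a diagram has few free bits, so the class has small entropy. The automaton can nevertheless evaluate a pseudorandom function and display its values as bumps at the detection limit. The computation itself takes place at a slightly finer scale, where it is locally invisible. At these scales the top derivatives have size about $\sqrt{\delta_n}$. The quadratic equations therefore become binding as soon as $\delta$ is polynomially smaller than $\delta_n$.

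## 5. Conclusion

Down to the modeling error $\delta_n$, nonlinear hybrid modeling reduces to a kernel method, both statistically and computationally. Polynomially below this level, and assuming one-way functions, an efficient method can be optimal only under additional assumptions on the PDE, such as stability.

The hard systems are overdetermined and built for the purpose, and we make no hardness claim about classical equations. Natural next questions concern partially observed systems and the range $s\le2m+d/2$.

## Appendix A. Proofs of Section 3

### Standard facts

Since $H^s\hookrightarrow C^m$, Taylor's formula gives, for $f,g$ in a fixed ball of $H^s$,
$$\|\mathscr F(f)-\mathscr F(g)-\mathscr L_g(f-g)\|\le C|f-g|_*^2,\qquad |(\mathscr L_f-\mathscr L_g)v|\le C|D^{\le m}(f-g)|\,|D^{\le m}v|.\tag{2}$$
By Pinsker's inequality, the laws of the sample under $f$ and $g$ satisfy
$$\mathrm{TV}(\mathbb P_f,\mathbb P_g)\le\sqrt n\,\|f-g\|/(2\sigma).\tag{3}$$
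If $f^\star$ and a finite class $\mathcal G$ are uniformly bounded, Bernstein's inequality and a union bound show that least squares over $\mathcal G$ satisfies
$$\mathbb E\|\hat g-f^\star\|^2\le C\min_{g\in\mathcal G}\|g-f^\star\|^2+C\log(2\#\mathcal G)/n.\tag{4}$$
Finally, $\rho_n(g,\delta)$ is nondecreasing in $\delta$ and $\rho_n(g,2\delta)\le4\rho_n(g,\delta)$. Testing a constant function shows that $\rho_n(g,\delta)\ge cn^{-2}$ for $\delta\ge\delta_n$.

### Some useful lemmas

Let $\pi_B$ be the $L^2(B)$ projection on polynomials of degree less than $s$. For $x\in\Omega$ and $\ell$ small, $\Omega$ contains a cone $\Gamma$ of fixed shape, with vertex $x$ and diameter $\ell$. This cone contains a ball $B$ of radius $\kappa\ell$, with $\kappa>0$ fixed. The Bramble–Hilbert lemma, the Sobolev embedding and scaling give
$$|D^{\le m}v(x)|^2\le C\ell^{-2m-d}\Big(\|\pi_Bv\|_{L^2(B)}^2+\ell^{2s}\int_\Gamma|D^sv|^2\Big).\tag{5}$$
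The next lemma contains both an interpolation inequality of Nemirovski type and an inequality of Lieb–Thirring type. Its proof uses Hedberg's (1972) maximal function argument.

**Lemma A.1 (Interpolation).** Let $\sum_j\|v_j\|_{H^s}^2\le1$ and $G=\sum_j|D^sv_j|^2$, and let $\tau>0$ be small. Suppose that every ball $B\subset\Omega$ of radius $r\ge\kappa\tau^{1/s}$ satisfies
$$\sum_j\|\pi_Bv_j\|_{L^2(B)}^2\le C\Big(\tau^2+r^{2s}\int_BG\Big).$$
Then $S=\sum_j|D^{\le m}v_j|^2$ satisfies $\|S\|\le C\tau^{2\beta^\star}$.

*Proof.* Let $\mathcal M$ be the maximum of $1$ and the Hardy–Littlewood maximal function of $G\mathbf 1_\Omega$. Put $\ell(x)=(\tau^2/\mathcal M(x))^{1/(2s+d)}$, and apply (5) with $\ell=\max(\ell(x),\tau^{1/s})$.

In both cases $\ell^{2s}\int_\Gamma G\le C\tau^2$. This follows from the definition of $\mathcal M$ if $\ell=\ell(x)$, and from $\int G\le1$ otherwise. Hence
$$S(x)\le C\tau^2\ell(x)^{-2m-d}=C\tau^{2\beta^\star}\mathcal M(x)^{1-\beta^\star}.$$
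The function $\mathcal M$ is bounded in weak $L^1(\Omega)$ and $2(1-\beta^\star)<1$. So $\mathcal M^{1-\beta^\star}$ is bounded in $L^2(\Omega)$. ∎

**Lemma A.2 (Pilot).** If $\|f^\star\|_{H^s}\le R$, then $|\tilde f-f^\star|_*^2\le C\delta_n$ with probability at least $1-n^{-2}$.

*Proof.* Let $\tau=\sqrt{\log(n)/n}$. With the stated probability, each of the $O(n)$ cubes $Q$ contains between $cn|Q|$ and $Cn|Q|$ points of $I_1$, and its noise sum is at most $C\sqrt{n|Q|\log n}$.

By (1), the criterion is then at most $C\sqrt{n\log n}$ at $f_n^\star$, and hence at $\tilde f$. So each component $v$ of $\tilde f-f^\star$ has empirical mean on $Q$ at most $C\tau|Q|^{-1/2}$ in absolute value. By continuity, $|v|\le C\tau|Q|^{-1/2}$ at some point of $Q$.

Let $B\subset\Omega$ have radius $r\ge\kappa\tau^{1/s}$. Since $s>d/2$, the dyadic cubes in $B$ whose side is a small constant times $r$ are admissible. They provide a fine net of $B$ on which $|v|\le C\tau r^{-d/2}$. By Markov's polynomial inequality, $\sup_B|\pi_Bv|$ is at most twice the maximum of $|\pi_Bv|$ on this net. Moreover,
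$$\sup_B|v-\pi_Bv|\le Cr^{s-d/2}\|D^sv\|_{L^2(B)}.$$
Therefore $\|\pi_Bv\|_{L^2(B)}\le C(\tau+r^s\|D^sv\|_{L^2(B)})$. Apply Lemma A.1 to a constant multiple of $\tilde f-f^\star$. ∎

**Lemma A.3 (Test functions).** Let $\rho=\rho_n(g,\delta)$ and $J=\lceil n\rho\rceil$. There are $v_1,\dots,v_J$, orthogonal for both $\|\cdot\|$ and $\|\cdot\|_{g,\delta}$, such that
$$\|v_j\|^2=\frac\rho J\le\frac1n,\qquad\sum_j\|v_j\|_{g,\delta}^2\le1,\qquad\Big\|\sum_j|D^{\le m}v_j|^2\Big\|\le C\delta_n .$$

*Proof.* An index attaining the maximum in $\rho$ is at least $J$, so $a_J\ge\rho$. Take the first $J$ eigenfunctions, with squared $L^2$ norm $\rho/J$. The second bound follows.

Bessel's inequality, applied to an orthonormal basis of polynomials on $B$, gives $\sum_j\|\pi_Bv_j\|_{L^2(B)}^2\le C/n$ for every ball $B$. Apply Lemma A.1 with $\tau=n^{-1/2}$. ∎

**Lemma A.4 (Stability of the rate).** Let $f,g$ lie in a fixed ball of $H^s$. If $|f-g|_*^2\le C\delta_n$ and $\delta\ge\delta_n$, then $\rho_n(g,\delta)\le C\rho_n(f,\delta)$.

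*Proof.* Take $\rho$, $J$ and $v_j$ from Lemma A.3. By (2) and the Cauchy–Schwarz inequality,
$$\sum_j\|v_j\|_{f,\delta}^2\le2+C\delta^{-2}|f-g|_*^2\,\Big\|\sum_j|D^{\le m}v_j|^2\Big\|\le C .$$
By Ky Fan's principle, the left side is at least
$$\frac\rho J\sum_{j\le J}\frac1{a_j(f,\delta)}\ge\frac{\rho}{2a_{\lceil J/2\rceil}(f,\delta)}.$$
So $a_{\lceil J/2\rceil}(f,\delta)\ge c\rho$. Since also $\lceil J/2\rceil/n\ge\rho/2$, the result follows. ∎

### Proof of Theorem 3.3

**Upper bounds.** Because of the clipping, the failure event of Lemma A.2 contributes $O(n^{-2})$. Condition on $I_1$ and work outside this event.

By (1) and (2), the criterion that defines $g_0$ is at most $C$ at $f_n^\star$. Its value at any $g\in V_n$ equals its value at $g_0$ plus $N(g-g_0)^2$. Hence $N(f_n^\star-g_0)\le C$ and $\|g_0\|_{\rm per}\le C$.

In particular, $f^\star-g_0$ is uniformly bounded. So $\hat\theta_j$ is unbiased for $\langle f^\star-g_0,\varphi_j\rangle$, with variance at most $C/n$. The conditional risk is thus at most $C(J/n+\tilde a_{J+1}+n^{-2})$.

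By the definition of $J$ and the min-max principle,
$$\max(J/n,\tilde a_{J+1})\le\max_j\min(\tilde a_j,j/n)\le\rho_n(\tilde f,\delta).$$
Lemma A.4 now gives (i). The upper bound in (ii) follows from (i), applied with $(2R,2\delta)$, and from Lemma A.4.

**Lower bound.** Apply Lemma A.3 at $g=f^\star$. For a small constant $\epsilon$ and uniform signs $\omega_j$, let $f_\omega=f^\star+\epsilon\sum_j\omega_jv_j$. Then $\|f_\omega-f^\star\|_{f^\star,\delta}\le\epsilon$, and Khintchine's inequality gives
$$\mathbb E_\omega|f_\omega-f^\star|_*^4\le C\epsilon^4\delta_n^2 .$$
Call $\omega$ good if $|f_\omega-f^\star|_*^2\le\epsilon\delta_n$. This fails with probability at most $C\epsilon^2$. For good $\omega$, inequality (2) gives $\|\mathscr F(f_\omega)\|\le\delta+\epsilon\delta+C\epsilon\delta_n$, so $f_\omega\in\mathcal U$.

Project any estimator on the convex hull of the $f_\omega$. This does not increase its loss, and bounds the loss by $4\epsilon^2\rho$. By (3), flipping one sign changes the law of the sample by at most $\epsilon/\sigma\le1/2$ in total variation. Assouad's argument then shows that the risk averaged over $\omega$ is at least $\epsilon^2\rho/4$.

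The bad signs contribute at most $C\epsilon^4\rho$. So some good $\omega$ has risk at least $\epsilon^2\rho/8$. ∎

### Proofs of Corollaries 3.4 and 3.5

Corollary 3.4 follows from Theorem 3.3(i), inequality (4), and $\rho_n(g,2\delta)\le4\rho_n(g,\delta)$.

For Corollary 3.5, take $\delta=\delta_n$ in the lower bound above. Replace each good $f_\omega$ by some $f_\omega'\in\mathcal C(R',0)$ at distance at most $2K\delta_n$. By (3), the law of the sample moves by $O(\sqrt n\,\delta_n)=o(1)$.

The projected loss is at most $4\epsilon^2\rho$. So, for any estimator, $\mathbb E_{f'_\omega}\|\hat f-f_\omega\|^2\ge\epsilon^2\rho/10$ for some good $\omega$. Hence $\rho_n(f^\star,\delta_n)\le C\mathfrak R_n(R',0)+C\delta_n^2$, and Theorem 3.3(i) concludes. ∎

## Appendix B. The hard system

### A programmable automaton

Sites are points $j\in\mathbb Z^d$, and the last coordinate is time. A *state* is an element of $\Sigma=\{0,1\}^6$, whose last bit is the *output*. An *instruction* is any map $\Sigma^{3^{d-1}}\times\{0,1\}\to\Sigma$. A *symbol* consists of a residue in $(\mathbb Z/4)^d$, an instruction $\iota$, an input bit $y$ and a state $\varsigma$.

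A configuration of symbols *obeys the rule at $j$* if
$$\iota(j)=\iota(j-e_1),\qquad \varsigma(j)=\iota(j)\Big(\big(\varsigma(j-e_d+v)\big)_{v\in\{-1,0,1\}^{d-1}\times\{0\}},\ y(j)\Big).\tag{6}$$
A *tile* is a pattern of symbols on $\{-1,0,1\}^d$ that obeys the rule at $0$. Its residue, input and output are those of its central symbol.

An *$i$-domino* is a pair of tiles $(\alpha,\alpha')$ such that $\alpha'(v)=\alpha(v+e_i)$ whenever both sides are defined, and such that the residue of $\alpha'$ is that of $\alpha$ plus $e_i$.

### The equations

Fix integers $d\le b\le p$. A complex unknown stands for two real ones. The first unknown is a real function $u_0$, and we put $t=u_0^2$ and $h=t^p$.

**Clocks.** There are three clocks. Each has scales $\lambda=(\lambda_1,\dots,\lambda_d)$ and an amplitude $A$, all monomials in $t$.

| Clock | $\lambda$ | $A$ |
|---|---|---|
| tile | $(th,\dots,th,\ th)$ | $t^b(th)^{s-m}$ |
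| input | $(th,\dots,th,\ d\,t^{p-b})$ | $t^b(th)^{s-m}$ |
| output | $(h,\dots,h,\ d\,h)$ | $h^{s-m}$ |

Each clock has complex unknowns $z_k$, for $k\in\{1,\dots,4s+4\}^d$. Let $Z_k=(\mathrm ik_1)^{-m}\partial_1^mz_k$ and $\mathbf 1=(1,\dots,1)$. For all admissible indices, we impose
$$\nabla u_0=0,\qquad\lambda_i\partial_iz_k=\mathrm ik_iz_k,\tag{E1}$$
$$|Z_k|^2=A^2,\qquad Z_{k+e_i}Z_{\mathbf 1}=Z_kZ_{\mathbf 1+e_i}.\tag{E2}$$
For $t>0$, the solutions are the *ideal clocks*
$$z_k^\circ=A\lambda_1^m\,e^{\mathrm i(\xi_0+k\cdot\vartheta)},\qquad\vartheta_i=x_i/\lambda_i+\xi_i,$$
with arbitrary constant phases $\xi_0,\dots,\xi_d$.

**Layers.** Let $\chi(z)=z(1-z)^s$ and $\phi(\vartheta)=\prod_i\chi(e^{4\mathrm i\vartheta_i})$. There are $d+3$ layers.

| Layer | Clock | Profile | Labels |
|---|---|---|---|
| tile | tile | $\phi(\vartheta)$ | tiles |
| domino $i$, for $1\le i\le d$ | tile | $\phi(\vartheta+\frac\pi4e_i)$ | $i$-dominoes |
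| input | input | $\phi(\vartheta)$ | $0,1$ |
| output | output | $\phi(\vartheta)$ | $0,1$ |

If a layer has profile $\sum_kc_ke^{\mathrm ik\cdot\vartheta}$, set $\Phi=\sum_kc_kz_k$. The coefficients $c_k$ are integers.

Distinct labels of the same layer *conflict*. A tile also conflicts with every domino that does not contain it, and with the input and output labels that differ from its own bits. Each label $\alpha$ of each layer has a complex unknown $u_\alpha$, and we impose
$$\sum_{\alpha\in\text{layer}}u_\alpha=\Phi,\qquad D^mu_\alpha\otimes D^mu_{\alpha'}=0\quad\text{if $\alpha$ and $\alpha'$ conflict.}\tag{E3}$$

For an ideal clock, the zeros of the profile are hyperplanes, called *walls*. They cut $\mathbb R^d$ into boxes, called *cells*. The tile cell of site $j$ is $\{j_i<2\vartheta_i/\pi<j_i+1\text{ for all }i\}$. A domino cell consists of one half of each of two adjacent tile cells.

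Write $\Phi^\circ$ for the ideal value of $\Phi$, and $\psi=D^m\Phi^\circ$. By Rolle's theorem, all roots of $(z\partial_z)^m\chi$ lie in $[0,1]$, so its only root on the unit circle is $1$. Let $\mathsf d(x)$ be the distance from $x$ to the walls in the variables $\vartheta$. For bounded $t$ we have $\lambda_1\le C\lambda_i$, and considering $\partial_1^m\Phi^\circ$ gives
$$cA\,\mathsf d(x)^{sd}\le|\psi(x)|\le CA.\tag{7}$$

**Orientation.** The last equations tie the residues to the clock. Write
$$\frac{d^m}{d\theta^m}(\sin\theta)_+^{s+1/2}=(\sin\theta)_+^{s+1/2-m}\,W(\theta),\qquad T=(\sin)^{2s+1-2m}\,W^2 .$$
Here $W$ is a nonzero form of degree $m$ in $(\sin,\cos)$ with rational coefficients. So $T(\theta+\pi)=-T(\theta)$, and $T$ has the sign of $\sin$ outside finitely many zeros per period.

For the ideal tile clock, $Z_{\mathbf 1+le_i}\overline{Z_{\mathbf 1}}=A^2e^{\mathrm il\vartheta_i}$. Hence, for $\nu\in\mathbb Z/4$, some real quadratic form $T_{i,\nu}(Z)$ with rational coefficients equals $A^2T(\vartheta_i-\nu\pi/2)$ on every ideal tile clock.

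We add real unknowns $g_{i,\nu}$ and impose
$$\partial_{i'}g_{i,\nu}=0\quad(i'\ne i),\qquad(\partial_i^mg_{i,\nu})^2-(\partial_i^mg_{i,\nu+2})^2=T_{i,\nu}(Z),\tag{E4}$$
$$\partial_i^mg_{i,\nu}\,D^mu_\alpha=0\quad\text{for each tile $\alpha$ whose $i$th residue is not $\nu$ or $\nu+1$.}\tag{E5}$$
After clearing denominators, (E1)–(E5) is a polynomial system.

### Proof of the computational lower bound

We prove Theorem 4.1(ii) for all $d\le b\le p$.

By Håstad et al. (1999) and Goldreich et al. (1986), one-way functions yield a polynomial-time computable family $\mathrm{PRF}_K:\{0,1\}^\ell\to\{0,1\}$, indexed by keys $K\in\{0,1\}^\ell$, with the following property. For uniform $K$, no polynomial-size oracle circuit distinguishes $\mathrm{PRF}_K$ from a random function with nonnegligible advantage.

**Step 1: Exact solutions.** Take $t=1/L$ with $L$ an integer, and ideal clocks with zero phases. An output cell then consists of $L\times\dots\times L\times dL$ tile cells. An input cell consists of $1\times\dots\times1\times dL^{b+1}$ tile cells.

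Consider a configuration that obeys (6) everywhere and has residue $j \bmod 4$ at each site $j$. Suppose that its input is constant on input cells and its output is constant on output cells. This assigns a label to every cell of every layer. Set
$$u_\alpha=\Phi^\circ\,\mathbf 1\{\text{the cell has label }\alpha\},\qquad g_{i,\nu}=A\lambda_1^m\big(\sin(\vartheta_i-\nu\pi/2)\big)_+^{s+1/2},$$
where the second formula uses the tile clock. All the equations hold. The profiles vanish to order $s$ on the walls, and $A\lambda_1^m\le\lambda_i^s$ for all $i$. So this solution lies in $\mathcal C(R_0,0)$, with $R_0$ independent of $L$.

**Step 2: A program.** Partition space into *blocks* of $L^b$ output cells that are consecutive in time, each block being a union of $L^{d-1}$ input cells. Let $\ell=\lfloor L^{c_1}\rfloor$, with $c_1>0$ small. In each block, the first $\ell$ input bits along $e_1$, starting from the spatial corner, form an independent uniform key $K$. The other input bits are $0$.

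The six state bits are a data bit, a marker, two accumulators, a buffer and the output. Markers rest at the spatial corners of the blocks. During the $\nu$th output cell of a block, all sites run the following instructions.

1. In one step, copy the buffer to the output, or write $0$ there if $\nu=1$. At the same time, copy the input to the data bit, and clear the buffer and the accumulators.
2. Move the marker and the accumulators along $e_1$, reading and writing data bits at the marker, to evaluate a circuit for $K\mapsto\mathrm{PRF}_K(\nu)$ gate by gate. Return to the corner and write the result in its buffer. This needs $\ell^{O(1)}$ sites and steps, which is less than $L$ when $c_1$ is small.
3. For each $i<d$, repeat $L-1$ times: replace the buffer by its OR with the buffer of the neighbor in direction $-e_i$. Stay idle for the remaining steps.

This takes $dL$ steps, and the instructions do not depend on the keys. The resulting configuration satisfies the conditions of Step 1. The symbols in a block depend only on its key, and its output cell number $\nu+1$ has label $\mathrm{PRF}_K(\nu)$.

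**Step 3: The labels cannot be predicted.** Choose $L$ so that $h=L^{-p}\sim c_0n^{-1/(2s+d)}$, with $c_0$ a small constant. Then $n=\ell^{O(1)}$. Fix an output cell $Q\subset\Omega$ that is not the first of its block, and let $y_Q$ be its label.

An estimator yields a guess of $y_Q$ as follows. Draw $x$ uniformly in the concentric box of half the size of $Q$, where $|\Phi^\circ|\ge ch^s$. Let $\hat u$ be the estimate of the component $u$ attached to output label $1$. Compute $\mathrm{Re}(\hat u(x)/\Phi^\circ(x))$ to within $1/10$, and compare it with $1/2$. Since $u=y_Q\Phi^\circ$ on $Q$,
$$\mathbb E\int_Q|\hat f-f^\star|^2\ge c\,h^{2s}|Q|\;\mathbb P(\text{the guess is wrong}).\tag{8}$$
We now modify the regression function three times.

- Set the tile, domino and input components to zero on the block of $Q$, enlarged by two tile cells. Their squared size is $O(t^{2b+2s}h^{2s})$, and the region has volume $O(t^{-b}h^d)$. By (3), the error probability changes by $O\big((t^{b+2s}nh^{2s+d})^{1/2}\big)=o(1)$.
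- The function now depends on the key of this block only through its output labels. Replace the values of $\mathrm{PRF}_K$ among these labels by independent fair bits. Given the labels, the experiment can be simulated in polynomial time, up to negligible error, by drawing all the other keys. So the error probability changes by $o(1)$, uniformly in $Q$.
- Set the two output components to zero on $Q$. By (3), the error probability changes by at most $Cc_0^{s+d/2}\le1/8$.

The sample is now independent of the fair bit $y_Q$, so the guess is wrong with probability $1/2$. The original error probability is therefore at least $1/4$ for large $n$.

The cells $Q$ under consideration cover a fraction $1-o(1)$ of $\Omega$. Summing (8) over them shows that the risk, averaged over the keys, is at least $ch^{2s}\ge c'n^{-2s/(2s+d)}$. ∎

## Appendix C. Proofs of the statistical upper bounds

### Proof of Theorem 4.1(i)

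Take $b=d$ and $p$ large. Put
$$h_0=n^{-1/(2s+d)},\qquad\varrho=h_0^{s-m},\qquad\delta=\varrho^2h_0^\eta,$$
where $\eta\in(0,1]$ is chosen so that $n^{-\beta}=o(\delta)$. This is possible because $\varrho^2=n^{-\beta^\star}$. It suffices to treat the residual bound $\delta$ for (E1)–(E5) as written. Since $d\ge2$, we have $s\ge2m+2$.

Below, $\gamma>0$ is a small exponent that may depend on $p$ and change from line to line. The symbol $o_p$ denotes an exponent of absolute value at most $C_{s,d}/\sqrt p$.

Compute the pilot $\tilde f$ on $I_1$, and let
$$\mathcal S=\{f\in\mathcal C(R,\delta):|f-\tilde f|_*^2\le C\delta_n\}.$$
By Lemma A.2, $f^\star\in\mathcal S$ with probability at least $1-n^{-2}$. Let $(z,u)$ denote the components $z_k$ and $u_\alpha$ of $f$. Steps 1 to 5 prove the following claim.

**Claim.** There is a list $\mathcal W$, with $\log\#\mathcal W\le h_0^{-d+\gamma}$, such that every $f\in\mathcal S$ satisfies $\|D^m(z,u)-w\|\le\varrho h_0^\gamma$ for some $w\in\mathcal W$.

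**Step 1: Freezing the scale.** By Poincaré's inequality, $u_0$ is within $C\delta$ in $L^2$ of a constant in $\delta\mathbb Z$. Replace $u_0$ by this constant in all the equations, so that $t$, $h$, $\lambda$ and $A$ become bounded constants. Since $D^{\le m}f$ is bounded, the pointwise norm $E$ of the new residual satisfies $\|E\|\le C\delta$.

By (E1) and interpolation, $\|z_k\|\le C\lambda_1\|z_k\|^{1-1/s}+C\delta$. Hence
$$\|z_k\|\le C(\lambda_1^s+\delta).\tag{9}$$
In each layer, let $\alpha(x)$ be a label that maximizes $|D^mu_\alpha(x)|$. By (E3), all the other labels satisfy $|D^mu_\alpha(x)|\le\sqrt{E(x)}$. By interpolation, $\|D^m(\sum_\alpha u_\alpha-\Phi)\|\le C\delta^{1-m/s}\le C\sqrt\delta$. Therefore
$$\big\|D^mu_\alpha-\mathbf 1\{\alpha(\cdot)=\alpha\}\,D^m\Phi\big\|\le C\sqrt\delta.\tag{10}$$

If $h\le h_0^{1+1/(2pd)}$, then (9), (10) and interpolation give
$$\|D^m(z,u)\|\le C(h^{s-m}+\sqrt\delta)\le\varrho h_0^\gamma,$$
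so $w=0$ works. From now on, assume $h>h_0^{1+1/(2pd)}$. Then $\lambda_i\ge h_0^{1+o_p}$ for all clocks.

**Step 2: The clocks are almost ideal.** Let $\mathsf e_k(x)=\exp(\mathrm i\sum_ik_ix_i/\lambda_i)$. Let $\zeta_k$ be the mean of $z_k/\mathsf e_k$, and put $r_k=z_k-\zeta_k\mathsf e_k$.

Since $\delta\le h_0^{s+2+\eta}$, equation (E1) and Poincaré's inequality give $\|r_k\|\le C\delta h_0^{-1+o_p}\le h_0^{s+1}$. By (9), $|\zeta_k|\le C\lambda_1^s$, so $\|r_k\|_{H^s}\le C$. Interpolation yields
$$\|r_k\|_{H^m}\le Ch_0^{(s+1)(1-m/s)}\le C\varrho h_0^{1/2}\le C\sqrt\delta .$$

Choose a point where $E\le C\delta$ and where $|Z_k-\zeta_k\lambda_1^{-m}\mathsf e_k|\le C\sqrt\delta$ for all $k$. At this point, the $Z_k$ are within $C\sqrt\delta$ of the values for some ideal clock. This is clear if $A\le C\sqrt\delta$. Otherwise, (E2) gives $|Z_k|=A+O(\delta/A)$, and induction on $k$ shows that $\arg Z_k$ is affine in $k$, modulo $2\pi$, up to $O(\delta/A^2)$.

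It follows that $\|z_k-z_k^\circ\|_{H^m}\le C\sqrt\delta$ for ideal clocks whose phases may be taken in $\delta\mathbb Z$. There are only $n^{O(1)}$ choices for $t$ and these phases, so we fix them.

Let $\Delta(x)$ be the sum of $\sqrt{E(x)}$, of all the terms $|D^m(z_k-z_k^\circ)(x)|$, and of all the terms $|D^mu_\alpha(x)-\mathbf 1\{\alpha(x)=\alpha\}\psi(x)|$. By (10), $\|\Delta\|\le C\sqrt\delta$. It remains to produce a short list of labelings $\hat\alpha$, one of which satisfies, in every layer,
$$\int_\Omega|\psi|^2\,\mathbf 1\{\hat\alpha\ne\alpha\}\le\varrho^2h_0^{\gamma}.\tag{11}$$

**Step 3: At coarse scales, the pilot reads the labels.** Suppose that $h\ge h_0^{1-1/\sqrt p}$. For $p$ large, $A\ge\varrho h_0^{-\gamma}$ for all clocks. Let $\hat\alpha(x)$ maximize $|D^m\tilde u_\alpha(x)|$, where $\tilde u_\alpha$ are the components of the pilot. Put $\tilde e=|D^m(\tilde f-f)|$, so that $\|\tilde e\|_{L^4}^2\le C\varrho^2\log n$.

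If $\hat\alpha(x)\ne\alpha(x)$, then $|\psi|\le2\Delta+2\tilde e$ at $x$. So the integral in (11) is at most
$$C\delta+C\|\tilde e\|_{L^4}^2\,\big|\{|\psi|\le4\tilde e\}\big|^{1/2}.$$
The last set is contained in $\{|\psi|\le4\sqrt{A\varrho}\}\cup\{\tilde e\ge\sqrt{A\varrho}\}$. By (7) and Markov's inequality, its measure is at most $h_0^\gamma$. This proves (11) with a single labeling.

**Step 4: At critical scales, labels are almost constant on cells.** In the remaining case, $\lambda_i=h_0^{1+o_p}$ and $A=\varrho h_0^{o_p}$ for all clocks. Let
$$\tau=\varrho h_0^{\eta/8},\qquad\mathcal B=\{\Delta>\tau\},$$
so that $|\mathcal B|\le Ch_0^{3\eta/4}$.

The *core* of a cell is the box of its points in $\Omega$ with $\mathsf d(x)\ge h_0^{\eta/(16sd)}$. By (7), $|\psi|\ge3\tau$ on the cores. So, on a core and outside $\mathcal B$, we have $|D^mu_\alpha|\ge2\tau$ for $\alpha=\alpha(x)$, and $|D^mu_\alpha|\le\tau$ for the other labels. On this set, the function
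$$G_\alpha=\min\big(1,(|D^mu_\alpha|/\tau-1)_+\big)$$
equals $\mathbf 1\{\alpha(x)=\alpha\}$, and its gradient vanishes almost everywhere.

By interpolation, $\|D^{m+1}u_\alpha\|\le C\|D^mu_\alpha\|^{1-1/(s-m)}\le\varrho h_0^{-1+o_p}$. Let $\bar G_\alpha$ be the mean of $G_\alpha$ on a core. The $L^1$ Poincaré inequality on boxes gives
$$\sum_{\rm cores}\int|G_\alpha-\bar G_\alpha|\le h_0^{1+o_p}\,\tau^{-1}|\mathcal B|^{1/2}\,\|D^{m+1}u_\alpha\|\le h_0^{\eta/4+o_p}.\tag{12}$$
Give each cell a label that maximizes $\bar G_\alpha$, or any label if its core is empty. At a core point outside $\mathcal B$ where $\alpha(x)$ differs from the label of the cell, we have $\sum_\alpha|G_\alpha-\bar G_\alpha|\ge1$. So (12) bounds the measure of such points.

Let $\mathcal E$ be the union, over all layers, of these points, of $\mathcal B$, of the complements of the cores, and of the sets $\{|T(\vartheta_i-\nu\pi/2)|\le h_0^{\eta/16}\}$ for the tile clock. Then $|\mathcal E|\le h_0^{\gamma_0}$, where $\gamma_0\in(0,1/2)$ depends on $\eta,s,d$ but not on $p$. Outside $\mathcal E$ we have $E\le\tau^2$, and two properties follow.

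(a) *The labels of the cells containing $x$ do not conflict.* Otherwise a product in (E3) would be at least $4\tau^2$.

(b) *If $x$ lies in the tile cell of site $j$, the label of that cell has residue $j\bmod4$.* Indeed, for $\nu\in\{j_i-1,j_i\}$ we have $\sin(\vartheta_i-\nu\pi/2)>0$. So (E4) gives
$$(\partial_i^mg_{i,\nu})^2\ge A^2h_0^{\eta/16}-C(A\tau+\tau^2)\ge\tau^2 .$$
By (E5), the $i$th residue lies in $\{j_i-1,j_i\}\cap\{j_i,j_i+1\}$.

**Step 5: Counting the labelings.** Call a site *sound* if its tile cell lies in $\Omega$ and $\mathcal E$ occupies less than a fraction $2^{-d}$ of that cell. Call it *regular* if it and its $3^d-1$ neighbors are sound. Among the sites whose cells meet $\Omega$, a fraction $O(h_0^{\gamma_0})$ is irregular.

By (b), a sound site has the correct residue. An input cell whose closure contains the center of its tile cell covers at least a fraction $2^{-d}$ of that cell. So, by (a), the input bit of the site is the label of this input cell.

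If $j$ and $j+e_i$ are sound, then by (a) the domino between them contains both of their tiles. The residues force the correct order. Chaining dominoes along monotone paths shows that the tile at a regular site is the pattern formed by the central symbols of its neighborhood. Thus the central symbols obey (6) at every regular site.

Now record the irregular sites, their central symbols, and the labels of the input cells. By (6) and induction on $(j_d,j_1)$, these data determine all the central symbols. They therefore determine $\alpha(x)$ in every layer, outside a set of measure $O(h_0^{\gamma_0})$. Since $|\psi|\le\varrho h_0^{o_p}$, this gives (11) for $p$ large.

The number of input cells is $O(h^{-d+1/p})$, which is $O(h_0^{-d+1/(2p)})$ because $h>h_0^{1+1/(2pd)}$. So the logarithm of the number of possible records is at most
$$Ch_0^{-d+\gamma_0+o_p}\log n+Ch_0^{-d+1/(2p)}\le h_0^{-d+\gamma}.$$
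This proves the Claim.

**Step 6: Conclusion.** Fix $\gamma\le1$ as in the Claim, and let $\epsilon=h_0^{s+\gamma/2}$. In $L^2((0,1)^d)$, the $\epsilon$-entropy of a ball of radius $r$ of $H^m$ is $O((r/\epsilon)^{d/m})$ (Birman and Solomyak, 1967).

Two functions $(z,u)$ attached to the same $w$ differ by a bounded polynomial of degree less than $m$, plus a function of $H^m$ norm $O(\varrho h_0^\gamma)$. So the functions attached to $w$ have $\epsilon$-entropy $O(h_0^{-d+\gamma d/(2m)})$.

By (E1) and (E4), the components $u_0$ and $g_{i,\nu}$ are within $C\delta\le\epsilon$ of functions of one variable that are bounded in $H^s$. They add $O(\epsilon^{-1/s})=O(h_0^{-3/2})$ to the entropy.

Hence $\mathcal S$ has a $C\epsilon$-net of log-cardinality $O(h_0^{-d+\gamma'})$, for some $\gamma'>0$. Run least squares over this net on $I_2$. Since $h_0^{-d}/n=h_0^{2s}$, inequality (4) bounds the risk by
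$$C\big(h_0^{2s+\gamma}+h_0^{2s+\gamma'}+n^{-2}\big).\qquad∎$$

### Proof of Theorem 4.2

Take $b=p$. The computational lower bound was proved in Appendix B. We bound the $\epsilon'$-entropy of $\mathcal C(R,0)$ for small $\epsilon'$.

For an exact solution, $t$ is constant. If $t=0$, then $z_k=0$ and $D^mu_\alpha=0$.

If $t>0$, the clocks are ideal. By (7) and (E3), exactly one of the continuous functions $D^mu_\alpha$ of a layer is nonzero at each point of a cell. So the label is constant on the intersection of each cell with $\Omega$. It follows that $u_\alpha$ equals $\Phi^\circ\mathbf 1\{\text{label}=\alpha\}$ plus a bounded polynomial of degree less than $m$. Properties (a) and (b) hold almost everywhere.

The polynomials, $u_0$ and the $g_{i,\nu}$ contribute $O(\epsilon'^{-1/s})$ to the entropy. If $h\le\epsilon'^{1/s}$, all the other terms are $O(\epsilon')$.

If $h>\epsilon'^{1/s}$, round $t$ and the phases to a grid of mesh $\epsilon'^C$, with $C$ large. The clocks move by at most $\epsilon'$, and the walls move by at most $\epsilon'^2$ times the side of a tile cell. Apply the argument of Step 5, with $\mathcal E$ the region swept by the walls together with a null set. Every tile cell contained in $\Omega$ is then sound.

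So the irregular sites are those near $\partial\Omega$, and there are $O(1+(th)^{-(d-1)})$ of them. The number of input cells obeys the same bound, because their scale in time is now $\lambda_d=d$. Record the labels of the input cells and of all cells that meet an irregular tile cell. These determine all labels outside $\mathcal E$.

Since $th=h^{1+1/p}$, the $C\epsilon'$-entropy of $\mathcal C(R,0)$ is $O(\epsilon'^{-d'/s})$, with $d'=(d-1)(1+1/p)$. Taking $\epsilon'=n^{-s/(2s+d')}$ in (4) gives $\mathfrak R_n(R,0)=O(n^{-2s/(2s+d')})$. It remains to choose $p\ge\max(d,(d-1)/\epsilon)$. ∎
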